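# GRADIENT STABILITY OF LOCAL ERROR CONTROL AT ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an explicit Runge–Kutta pair with standard local error control can reproduce the global dynamics of a gradient system, with a tolerance $\tau$ that is independent of the initial data. We show that this is possible at every order. The potentials considered are coercive, satisfy a one-sided Lipschitz condition, and have hyperbolic equilibria and a gradient bounded away from zero at infinity. The maximum timestep is restricted only by the pair and the one-sided Lipschitz constant. For small $\tau$, under error-per-unit-step control, every numerical solution continued for all time settles within $O(\tau)$ of one equilibrium. Under an additional growth condition, the same holds for error-per-step control. In the other direction, the fifth order pairs of Dormand–Prince, Fehlberg, and Cash–Karp fail on smooth convex scalar potentials, for every tolerance and maximum timestep. Without the one-sided Lipschitz condition, every explicit pair fails. The stable pairs have many stages and large coefficients, so they settle a question of existence and are not proposed for practical use.

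**Key words.** adaptive timestep, cyclic monotonicity, embedded pair, global convergence, gradient system, local error control, spurious fixed point

**AMS subject classifications.** 65L06, 65L20, 65L50

## 1. Introduction.

This work concerns the long-term behavior of adaptive methods for the gradient system

$$x'(t)=-\nabla f(x(t)),\qquad x(0)=x_0\in\mathbb R^m. \tag{1.1}$$

The function $f$ satisfies a *one-sided Lipschitz condition* with constant $\mu\ge0$ if $f+\frac\mu2\|\cdot\|^2$ is convex, where $\|\cdot\|$ is the Euclidean norm. Equivalently,

$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle-\tfrac\mu2\|z-y\|^2\quad\text{for all }y,z. \tag{1.2}$$

This allows multiple equilibria and places no upper bound on the stiffness. Let $\mathcal G_\mu$ be the class of $C^2$ functions satisfying (1.2) for which

- $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|>0$ as $\|x\|\to\infty$;
- $\nabla^2f$ is nonsingular at every equilibrium.

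For $f\in\mathcal G_\mu$, every solution of (1.1) converges to an equilibrium.

A general-purpose code does not evaluate $f$. It computes two approximations on each step and accepts the step if their difference is small compared with a tolerance $\tau$. For an explicit method, the most that can be expected in general is convergence to within $O(\tau)$ of an equilibrium [9]. The question is whether one tolerance achieves this from all initial data.

Stuart and Humphries [21] gave a positive answer for some special low order pairs, whose error test makes each step a small perturbation of a stable implicit formula. Their tolerance is independent of the initial data when the error per unit step is controlled, but not when the error per step is controlled. Higham and Stuart [12] treated general pairs, with a tolerance that depends on the initial data. Higham [10] drew attention to this gap and obtained global convergence by another route, replacing error control with a trust region test on values of $f$.

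Other approaches also go outside the standard explicit algorithm. They use a Lyapunov function to select the step [15] or to project it [7], add a second test [11], or use implicit formulas [8, 13, 16]. To our knowledge, it has remained open whether the standard test suffices at high order. We prove that it can. The terminology in the following statement is made precise in section 2.

**THEOREM 1.1.** *For every $p\ge2$ there are an explicit embedded Runge–Kutta pair of orders $p$ and $p-1$ and a constant $\kappa>0$ with the following property. Let $f\in\mathcal G_\mu$ and let the maximum timestep $D$ satisfy $\mu D\le\kappa$. Then there are $\tau_0,C>0$, independent of $x_0$, such that for $\tau\le\tau_0$ every sequence admissible under error-per-unit-step control is bounded and, if $\sum_k\Delta t_k=\infty$, satisfies*

$$\limsup_{k\to\infty}\|x_k-x^\star\|\le C\tau\quad\text{for some equilibrium }x^\star. \tag{1.3}$$

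*The same holds under error-per-step control if, in addition,*

$$f(x)-2\mu\|x\|^2\to\infty\quad\text{as }\|x\|\to\infty. \tag{1.4}$$

Condition (1.4) holds throughout the convex class $\mathcal G_0$, and for every potential of superquadratic growth.

We also show that *any* explicit pair can be modified, leaving any prescribed number of terms in its Taylor expansions unchanged, so that accepted steps satisfy

$$f(x_{k+1})\le f(x_k)-\tfrac34\Delta t_k\|\nabla f(x_k)\|^2+\tfrac14\Delta t_k\tau^2 .$$

This holds under error-per-unit-step control, for every $\tau$, given only (1.2) and a bound on $\mu D$.

Two negative results complete the picture. Three widely used fifth order pairs fail even on $\mathcal G_0$, so the uniformity obtained in [21] cannot be extended to general pairs. Also, no explicit pair succeeds if (1.2) is dropped. Thus a restriction on the pair and a condition such as (1.2) are both needed, but a restriction on the order is not.

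Section 2 describes the class of algorithms. The new pairs are defined in section 3.1, motivated in section 3.2, and analyzed over one step in section 3.3. Section 4 proves global convergence, and section 5 gives the negative results. A lemma on sequences is deferred to the appendix.

## 2. Numerical methods.

An explicit embedded pair with $s$ stages, applied to (1.1) at the point $x$, computes

$$g_i=\nabla f\Big(x-\Delta t\sum_{j<i}a_{ij}g_j\Big),\qquad x^+=x-\Delta t\sum_{i=1}^s b_ig_i,\qquad \widehat x^+=x-\Delta t\sum_{i=1}^s\widehat b_ig_i, \tag{2.1}$$

where $\sum b_i=\sum\widehat b_i=1$. The solution advances to $x^+$. The error estimate is

$$E:=\frac{\widehat x^+-x^+}{\Delta t}=\sum_{i=1}^s e_ig_i,\qquad e_i:=b_i-\widehat b_i .$$

The two standard tests are *error per unit step* (EPUS), $\|E\|\le\tau$, and *error per step* (EPS), $\Delta t\|E\|\le\tau$.

Fix a maximum timestep $0<D<\infty$. A sequence $\{x_k\}$ is *admissible* if each $x_{k+1}$ is obtained from $x_k$ by a step of size $\Delta t_k\in(0,D]$ that passes the chosen test. Nothing else is assumed about how timesteps are selected.

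**DEFINITION 2.1.** *Given $f$, $D$, and a test, a pair is* gradient stable *if there are $\tau_0,C>0$ such that, for all $\tau\le\tau_0$ and all $x_0$, every admissible sequence is bounded and satisfies* (1.3) *whenever $\sum_k\Delta t_k=\infty$.*

The condition $\sum_k\Delta t_k=\infty$ then holds automatically for the usual controllers. Indeed, $E=O(\Delta t)$ uniformly on bounded sets. Suppose that a controller reduces the timestep by at most a fixed factor at a time, and only when the tested quantity exceeds a fixed fraction of $\tau$. Along a bounded sequence, its timesteps are bounded away from zero.

For $f\in\mathcal G_\mu$ the set $\mathcal E$ of equilibria is finite and nonempty. Writing $\rho(x):=\min\{\operatorname{dist}(x,\mathcal E),1\}$, we have

$$\|\nabla f(x)\|\ge c_f\,\rho(x)\quad\text{for all }x \tag{2.2}$$

for some $c_f>0$.

## 3. Stabilized pairs.

### 3.1. The algorithm.

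Take any pair (2.1), called the *base pair*, and an integer $N\ge1$. Define

$$M:=(s+1)N,\qquad A:=2+\sum_{i,j}|a_{ij}|+\sum_i|b_i|+\sum_i|e_i|,$$

$$B:=9A\sqrt M,\qquad \theta:=\frac1{12B},\qquad\lambda:=\theta^{-2}. \tag{3.1}$$

After computing $g=\nabla f(x)$, the new pair makes $M$ further evaluations in $s+1$ blocks of length $N$. Block $i$ begins at the index $n_i:=(i-1)N+1$. One step from $x$ is as follows.

**ALGORITHM 3.1.**

> *Set* $g:=\nabla f(x)$, $G_1:=g$, $w_0:=0$
>
> *For* $n=1,\dots,M$
>
> &emsp;*Set* $y_n:=\xi_n+w_{n-1}$, *with* $\xi_n$ *from* (3.2)
>
> &emsp;*Compute* $w_n:=\lambda\big(\nabla f(x+\Delta t\,y_n)-g\big)$
>
> &emsp;*If* $n=n_i$ *with* $2\le i\le s$, *set* $G_i:=\nabla f(x+\Delta t\,y_n)$
>
> *end for*
>
> *Set* $E:=\sum_i e_iG_i+w_M$
>
> *Variant I:* $x^+:=x-\Delta t\,(\bar g-\theta w_{sN})$
>
> *Variant II:* $x^+:=x-\Delta t\,\bar g$
>
> *Set* $\widehat x^+:=x^++\Delta t\,E$

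Here $\bar g:=\sum_ib_iG_i$ and

$$\xi_n:=\begin{cases}-g/(1-\theta),&n=1,\\ -\sum_{j<i}a_{ij}G_j,&n=n_i,\ 2\le i\le s,\\ (g-\bar g)/\theta,&n=n_{s+1},\\ 0,&\text{otherwise.}\end{cases} \tag{3.2}$$

Each $y_n$ is a linear combination of earlier gradient values, with coefficients that depend only on the base pair and $N$. Hence both variants are explicit embedded pairs of the form (2.1), with $M+1$ stages. They apply to any autonomous ODE, and they use neither $\mu$ nor values of $f$. Variant II will be used only when all $b_i\ge0$.

**LEMMA 3.2.** *Apply either variant to an ODE with a locally Lipschitz right-hand side, not necessarily a gradient. Then $x^+$ and $\widehat x^+$ differ from the corresponding values for the base pair by $O(\Delta t^{N+1})$ as $\Delta t\to0$.*

*Proof.* By induction, $y_n=O(1)$ and $w_n=O(\Delta t\|y_n\|)$. Thus $w_{n_i}=O(\Delta t)$. At each of the other $N-1$ indices of a block we have $y_n=w_{n-1}$, so a further factor $\Delta t$ is gained. Hence $w_{iN}=O(\Delta t^N)$ for every $i$.

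It follows that $G_i$ is evaluated at $x-\Delta t\sum_{j<i}a_{ij}G_j+O(\Delta t^{N+1})$. Induction on $i$ gives $G_i=g_i+O(\Delta t^{N+1})$. Substituting in the formulas for $x^+$ and $\widehat x^+$ completes the proof. □

### 3.2. Motivation for the analysis.

We first describe the idea informally. An error estimate is a single linear combination of many stage gradients. These may differ greatly and still cancel, and this is how the classical pairs fail in section 5.

The vector $w_n$ is designed to prevent such cancellation. If $f$ is quadratic with Hessian $H$, then $w_n=\lambda\Delta t\,Hw_{n-1}$ inside a block. Each block is therefore a nonlinear power iteration, of the kind used to estimate spectral radii in stabilized codes [20]. For small $\Delta t$ the iteration decays quickly, which preserves the order. For large $\Delta t$ it grows.

Our construction passes a single such iteration through all the stages of the method. Large differences between stage gradients make some $w_n$ large. Condition (1.2) then prevents the iteration from returning to zero, even though $f$ is nonlinear and later stages disturb it. The evidence therefore survives in $w_M$, and hence in $E$.

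The tool is the cyclic monotonicity of gradients of convex functions [17]. Without the disturbances $\xi_n$, the argument is related to the ascent property of the generalized power method [14].

### 3.3. Analysis of one step.

Throughout this subsection $f\in C^1$ satisfies (1.2), we write $h=\Delta t$, and we assume that

$$\nu:=\mu h\le\frac1{4\lambda}. \tag{3.3}$$

Let $\omega:=\|g\|+\|E\|$ and

$$\varphi(y):=\frac{f(x+hy)-f(x)}h-\langle g,y\rangle .$$

Then $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\nabla\varphi(y_n)=w_n/\lambda$. Also, $\varphi$ satisfies (1.2) with constant $\nu$.

The next lemma is the main estimate. It bounds every stage in terms of the first stage and the error estimate, however stiff the problem.

**LEMMA 3.3.** *For $1\le n\le M$ we have $\|w_n\|\le B\omega$ and $\|y_n\|\le B\omega$.*

*Proof.* Put $y_0=y_{M+1}=0$. For $0\le n\le M$,

$$\varphi(y_{n+1})\ge\varphi(y_n)+\lambda^{-1}\langle w_n,y_{n+1}-y_n\rangle-\tfrac\nu2\|y_{n+1}-y_n\|^2 .$$

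When these inequalities are added, the values of $\varphi$ cancel. Multiplying by $2\lambda$, summing by parts, and using (3.3), we obtain

$$2\sum_{n=1}^M\langle w_{n-1}-w_n,y_n\rangle\le\frac14\sum_{n=0}^M\|y_{n+1}-y_n\|^2. \tag{3.4}$$

Define nonnegative numbers $\sigma$, $X$, and $Z$ by

$$\sigma^2:=\sum_{n=1}^M\|w_n-w_{n-1}\|^2,\qquad X^2:=\sum_{n=1}^M\|\xi_n\|^2,\qquad Z:=\|w_M\|+2X .$$

We have $y_n=\xi_n+w_{n-1}$ and

$$2\langle w_{n-1}-w_n,w_{n-1}\rangle=\|w_n-w_{n-1}\|^2+\|w_{n-1}\|^2-\|w_n\|^2 .$$

Hence the left-hand side of (3.4) is at least $\sigma^2-\|w_M\|^2-2\sigma X$.

For the right-hand side, write $(y_0,\dots,y_{M+1})$ as the sum of $(0,\xi_1,\dots,\xi_M,0)$ and $(0,w_0,\dots,w_{M-1},0)$. The increments of these two sequences have $\ell^2$ norms at most $2X$ and $\sigma+\|w_M\|$, respectively. So (3.4) gives

$$\sigma^2\le Z^2+\sigma Z+\tfrac14(\sigma+Z)^2,$$

which implies $\sigma\le3Z$. Since $w_0=0$,

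$$W:=\max_n\|w_n\|\le\sqrt M\,\sigma\le3\sqrt M\,Z. \tag{3.5}$$

We now bound $Z$. Note that $\|G_i-g\|\le\theta^2W$, $\sum e_i=0$, and $\sum b_i=1$. The definitions of $E$ and $\xi_n$ therefore give

$$\|w_M\|\le\|E\|+\theta W\sum|e_i|,$$

$$X\le\sum_n\|\xi_n\|\le\Big(2+\sum|a_{ij}|\Big)\|g\|+\Big(\sum|a_{ij}|+\sum|b_i|\Big)\theta W .$$

Thus $Z\le2A(\omega+\theta W)$. Since $6A\sqrt M\,\theta=1/18$, it follows from (3.5) that $W\le7A\sqrt M\,\omega\le B\omega$. Finally, $X\le A(\omega+\theta W)\le2A\omega$, so $\|y_n\|\le X+W\le B\omega$. □

By (3.1) and (3.3), the lemma gives

$$\|\nabla\varphi(y_n)\|\,\|y_n\|\le\frac{\omega^2}{144},\qquad \nu\|y_n\|^2\le\frac{\omega^2}{576},\qquad\|\bar g-g\|\le\frac\omega{144},\qquad\theta\|w_n\|\le\frac\omega{12}. \tag{3.6}$$

In particular, both variants satisfy

$$\|x^+-x\|\le2h\omega. \tag{3.7}$$

The function $\widetilde\varphi:=\varphi+\frac\nu2\|\cdot\|^2$ is convex and vanishes at zero. Hence (3.6) shows that $\widetilde\varphi(y_n)\le\langle\nabla\widetilde\varphi(y_n),y_n\rangle\le\omega^2/72$. Since $\varphi\le\widetilde\varphi$, we conclude that

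$$\varphi\le\frac{\omega^2}{72}\quad\text{on the convex hull of }\{0,y_1,\dots,y_M\}. \tag{3.8}$$

**THEOREM 3.4.** *Suppose that $f\in C^1$ satisfies* (1.2) *and that $\mu\Delta t\le1/(4\lambda)$. For every base pair and every $x$, Variant* I *satisfies*

$$f(x^+)\le f(x)-\tfrac34\Delta t\|g\|^2+\tfrac14\Delta t\|E\|^2. \tag{3.9}$$

*If all $b_i\ge0$, then Variant* II *satisfies, for every $q\in\mathbb R^m$,*

$$\begin{aligned}\|x^+-q\|^2\le{}&\|x-q\|^2+2\Delta t\big[f(q)-f(x-\Delta t\,g)+\mu\|x-q\|^2\big]\\&-\tfrac56\Delta t^2\|g\|^2+\tfrac16\Delta t^2\|E\|^2.\end{aligned} \tag{3.10}$$

*Proof.* For Variant I we have $x^+=x+hv$, where, by (3.2),

$$v=-\bar g+\theta w_{sN}=(1-\theta)y_1+\theta y_{n_{s+1}} .$$

The first expression and (3.6) give $\|v+g\|\le13\omega/144$. The second expression and (3.8) give $\varphi(v)\le\omega^2/72$. Hence

$$f(x^+)-f(x)=h\langle g,v\rangle+h\varphi(v)\le-h\|g\|^2+\tfrac{15}{144}h\omega^2 .$$

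Using $\omega^2\le2\|g\|^2+2\|E\|^2$, we obtain (3.9).

For Variant II, let $z:=(q-x)/h$, and let $y$ be zero or one of the $y_n$. We have $\varphi(y)\ge-\frac\nu2\|y\|^2$. So (1.2) for $\varphi$, together with (3.6), gives

$$\begin{aligned}\langle\nabla\varphi(y),z\rangle&\le\varphi(z)-\varphi(y)+\langle\nabla\varphi(y),y\rangle+\nu\|z\|^2+\nu\|y\|^2\\&\le\varphi(z)+\nu\|z\|^2+\omega^2/72 .\end{aligned}$$

Because $b_i\ge0$, the vector $\bar g-g$ is a convex combination of such gradients $\nabla\varphi(y)$. Averaging and multiplying by $h$, we find that

$$\langle\bar g,q-x\rangle\le f(q)-f(x)+\mu\|x-q\|^2+h\omega^2/72. \tag{3.11}$$

Next, (3.8) applies to the point $-g=(1-\theta)y_1$, so

$$f(x-hg)\le f(x)-h\|g\|^2+h\omega^2/72. \tag{3.12}$$

Also, $\|\bar g\|^2\le\|g\|^2+\omega^2/48$ by (3.6). Insert this bound, (3.11), and (3.12) into

$$\|x^+-q\|^2=\|x-q\|^2+2h\langle\bar g,q-x\rangle+h^2\|\bar g\|^2 .$$

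The result is (3.10) with its last line replaced by $-h^2\|g\|^2+\frac{11}{144}h^2\omega^2$. The same bound on $\omega^2$ completes the proof. □

## 4. Global convergence.

In this section $f\in\mathcal G_\mu$ and $\mu D\le1/(4\lambda)$. For Variant I, $f$ itself serves as an approximate Lyapunov function. For Variant II we use the Moreau envelope

$$V(x):=\min_q\Big\{f(q)+\frac{\|x-q\|^2}{2T}\Big\},\qquad T:=\lambda D,$$

following its use in the analysis of subgradient methods [4]. Note that $\mu T\le1/4$, and that $V(x)\to\infty$ as $\|x\|\to\infty$.

If $x^\star\in\mathcal E$, then (1.2) gives $f(q)\ge f(x^\star)-\mu\|x-x^\star\|^2-\mu\|x-q\|^2$. Hence

$$f(x^\star)-\mu\|x-x^\star\|^2\le V(x)\le f(x). \tag{4.1}$$

**LEMMA 4.1.** *Suppose that all $b_i\ge0$. There is a constant $c>0$ such that, for all $x$ and all $\Delta t\le D$, Variant* II *satisfies*

$$V(x^+)\le V(x)-c\,\Delta t\,\rho(x)^2+\frac{\Delta t^2}{12T}\big(\|E\|^2-\|g\|^2\big). \tag{4.2}$$

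*Proof.* Let $q$ attain the minimum that defines $V(x)$. Comparison with the point $x-hg$ gives

$$f(q)-f(x-hg)\le\frac{h^2\|g\|^2-\|x-q\|^2}{2T}.$$

Also, $2T\big(V(x^+)-V(x)\big)\le\|x^+-q\|^2-\|x-q\|^2$. Using (3.10), $\mu T\le1/4$, and $h/T\le2/3$, we obtain

$$2T\big(V(x^+)-V(x)\big)\le-\frac h{2T}\|x-q\|^2+\frac{h^2}6\big(\|E\|^2-\|g\|^2\big).$$

Finally, $\nabla f(q)=(x-q)/T$. So (2.2) gives

$$\rho(x)\le\rho(q)+\|x-q\|\le\big(1+(c_fT)^{-1}\big)\|x-q\|,$$

and (4.2) follows. □

### 4.1. Error per unit step.

**THEOREM 4.2.** *Let $f\in\mathcal G_\mu$ and $\mu D\le1/(4\lambda)$. Under EPUS control, Variant* I *is gradient stable for every base pair, and Variant* II *is gradient stable if all $b_i\ge0$.*

*Proof.* We apply Lemma A.1, with $U=f$ for Variant I and $U=V$ for Variant II. Condition (A.1) follows from $f\in C^2$ and (4.1). Since $\|E\|\le\tau$, condition (A.2) follows from (3.9) and (2.2) in the first case, and from (4.2) in the second. Condition (A.3) follows from (3.7), because $\nabla f$ is Lipschitz on the bounded set where $\rho<1$. None of the constants involves $x_0$ or $\tau$. □

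### 4.2. Error per step.

The EPS test allows $\|E\|$ to be as large as $\tau/\Delta t$, and there is no lower bound on $\Delta t$ that is uniform in the initial data. However, Lemma 3.3 gives a dichotomy. Either $\|E\|\le\|g\|$, in which case the step is dissipative, or all stages lie within $O(\tau)$ of $x$. Steps of the second kind can be treated like subgradient steps of small length [19]. This argument relies on nonnegative weights, which is the reason for introducing Variant II.

**THEOREM 4.3.** *Let $f\in\mathcal G_\mu$ satisfy* (1.4), *let $\mu D\le1/(4\lambda)$, and suppose that all $b_i\ge0$. Then Variant* II *is gradient stable under EPS control.*

*Proof.* Assume that $2(B+1)\tau\le1$. We first show that every accepted step satisfies

$$\|x^+\|^2\le\|x\|^2-2h\,\Gamma(x), \tag{4.3}$$

where $\Gamma$ is independent of $\tau$ and $h$, is bounded below, and tends to infinity with $\|x\|$. There are two cases.

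*Case* (i): $\|E\|\le\|g\|$. Let $z:=x-hg$ and take $q=0$ in (3.10). Using $\|x\|^2\le2\|z\|^2+2h^2\|g\|^2$, $4\mu h\le1/3$, and $h\le D$, we obtain

$$\|x^+\|^2\le\|x\|^2-2h\Big[f(z)-2\mu\|z\|^2+\frac{\|x-z\|^2}{6D}-f(0)\Big].$$

Let $\Gamma_1(x)$ be the minimum of the bracket over all $z\in\mathbb R^m$. By (1.4), $\Gamma_1$ is bounded below and tends to infinity with $\|x\|$.

*Case* (ii): $\|E\|>\|g\|$. Here $h\omega\le2\tau$, so Lemma 3.3 places every stage within $2B\tau$ of $x$. Let $Y_i$ be the point at which $G_i$ is evaluated, and let $\bar x:=(x+x^+)/2$. By (3.7), $\|Y_i-\bar x\|\le2(B+1)\tau\le1$. Applying (1.2) with $y=Y_i$ and $z=Y_i-\bar x$ gives

$$\langle G_i,\bar x\rangle\ge f(Y_i)-f(Y_i-\bar x)-\tfrac\mu2\|\bar x\|^2\ge\Gamma_2(x),$$

where

$$\Gamma_2(x):=\min_{\|y-x\|\le1}\big\{f(y)-\mu\|y\|^2\big\}-\mu-\max_{\|z\|\le1}f(z).$$

Again $\Gamma_2$ is bounded below and tends to infinity. Since $b_i\ge0$,

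$$\|x^+\|^2-\|x\|^2=-2h\sum_ib_i\langle G_i,\bar x\rangle\le-2h\,\Gamma_2(x).$$

This proves (4.3) with $\Gamma:=\min\{\Gamma_1,\Gamma_2\}$.

Choose $R_0$ and $\Gamma_0\ge0$ such that $\Gamma\ge1$ for $\|x\|\ge R_0$ and $\Gamma\ge-\Gamma_0$ everywhere. Put $R^2:=R_0^2+2D\Gamma_0$. By (4.3), every admissible sequence is bounded, and none can leave the ball $\|x\|\le R$. If $\sum_k\Delta t_k=\infty$, then the sequence enters this ball. The radius $R$ is independent of $x_0$ and $\tau$.

Let $L$ be a Lipschitz constant for $\nabla f$ on the ball of radius $R+1$. Consider a step in Case (ii) with $\|x\|\le R$. Every stage gradient is within $2LB\tau$ of $g$, so $\|E\|\le C_1\tau$, where $C_1:=2LB(\lambda+A)$. Hence every accepted step from the ball satisfies

$$\|E\|\le\max\{\|g\|,\,C_1\tau\}.$$

Together with (4.2) and (3.7), this gives (A.2) and (A.3) for $U=V$, with constants independent of $x_0$ and $\tau$. Applying Lemma A.1 to the tail of the sequence yields (1.3). □

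*Proof of Theorem* 1.1. Take the Gauss method with $r=\lceil p/2\rceil$ stages, whose weights are positive. Apply fixed point iteration to its stage equations, starting with all stage values equal to $x$. Using the Gauss weights after $j$ iterations gives an explicit method of order $\min\{2r,j+1\}$; see [22].

The choices $j=p-1$ and $j=p-2$ form a base pair of orders $p$ and $p-1$, with all $b_i\ge0$. Take Variant II with $N=p+1$. By Lemma 3.2 it has the same orders and the same principal error terms. Theorems 4.2 and 4.3 now give the result, with $\kappa=1/(4\lambda)$. □

Some comments on these results follow.

1. Inequality (3.9) requires neither hyperbolicity nor a small tolerance. If $f$ satisfies (1.2) and is bounded below, and $\mu D\le1/(4\lambda)$, then Variant I under EPUS control gives, with $t_n=\sum_{k<n}\Delta t_k$,
$$\frac1{t_n}\sum_{k<n}\Delta t_k\|\nabla f(x_k)\|^2\le\frac{\tau^2}3+\frac{4\,(f(x_0)-\inf f)}{3\,t_n}.$$
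This bound involves neither the dimension nor the stiffness.

2. Suppose that the test for Variant I is tightened to $\|E\|\le\min\{\tau,\|g\|/2\}$. Then (3.9) and (3.7) give $f(x)-f(x^+)\ge\frac15\|g\|\,\|x^+-x\|$, and $f$ decreases strictly unless $x^+=x$. These are the strong descent conditions of [1], under which every bounded sequence converges when $f$ is real analytic.

3. The pairs in Theorem 1.1 have $O(p^3)$ stages, and $\lambda$ is very large. Consequently $\kappa$ is very small, and the expansion in Lemma 3.2 is informative only when $\lambda\Delta t\|\nabla^2f\|$ is small. We have not tried to optimize the constants, and exact arithmetic is assumed throughout.

## 5. Limits of local error control.

### 5.1. Classical pairs.

It is known that spurious fixed points can survive error control [2], and convex potentials with prescribed stage data have been used to disprove contractivity [18]. The next result uses a similar construction, with one convex potential serving for all timesteps and tolerances.

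**THEOREM 5.1.** *For each of the pairs of orders five and four due to Dormand and Prince* [5], *Fehlberg* [6], *and Cash and Karp* [3], *there is a $C^\infty$ function $f\in\mathcal G_0$ on $\mathbb R$ with the following property. For every $\Delta t>0$ there is an unbounded open set of points $x$ at which $x^+=x$ and $E=0$. Hence the pair is not gradient stable for this $f$, for any $D$ and under either test.*

*Proof.* Set $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(1,-1,1,-4)$. For the seven-stage Dormand–Prince pair, also set $\gamma_7=1$. Define $\gamma_5$ and $\gamma_6$ as the exact solution of

$$\sum_ib_i\gamma_i=\sum_i\widehat b_i\gamma_i=0. \tag{5.1}$$

For the Fehlberg and Cash–Karp pairs this system is triangular and nonsingular. For the Dormand–Prince pair, to six decimal places, it is

$$-0.322376\,\gamma_5+0.130952\,\gamma_6=2.063785,\qquad-0.271512\,\gamma_5+0.089048\,\gamma_6=1.887848 .$$

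Let $\eta_i:=-\sum_ja_{ij}\gamma_j$, so that $\eta_1=0$. The standard tableaux give the following values, rounded to two decimal places.

| Pair | $\gamma_5$ | $\gamma_6$ | $\eta_2$ | $\eta_3$ | $\eta_4$ | $\eta_5$ | $\eta_6$ | Indices by increasing $\eta_i$ |
|---|---|---|---|---|---|---|---|---|
| Dormand–Prince | −9.26 | −7.05 | −0.20 | 0.15 | −8.27 | −25.53 | −23.93 | 5, 6, 4, 2, 1, 3 |
| Fehlberg | −7.38 | 1.60 | −0.25 | 0.19 | −7.48 | −18.03 | 3.46 | 5, 4, 2, 1, 3, 6 |
| Cash–Karp | 10.20 | 1.18 | −0.20 | 0.15 | −2.40 | 10.48 | 1.24 | 4, 2, 1, 3, 6, 5 |

In each row, $\eta_1,\dots,\eta_6$ are distinct, $\gamma_i$ is a nondecreasing function of $\eta_i$, and $\gamma_i$ has the sign of $\frac1{10}+\eta_i$. For the Dormand–Prince pair we have $a_{7j}=b_j$, so $(\eta_7,\gamma_7)=(\eta_1,\gamma_1)$ and the last stage imposes no further condition.

For $1\le i\le6$, choose disjoint compact intervals $I_i$, centered at $\frac1{10}+\eta_i$, of positive length and not containing zero. There is a $\delta>0$ such that $u+t\eta_i\in I_i$ whenever $|u-\frac1{10}|<\delta$ and $|t-1|<\delta$.

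Let $\{D_n\}$ contain every positive rational infinitely often. Choose $\ell_n\to\infty$ so rapidly that

- the intervals $\ell_nI_i$ lie farther from zero than all the intervals $\ell_{n-1}I_j$;
- the numbers $\ell_n|\gamma_i|/D_n$ exceed all the numbers $\ell_{n-1}|\gamma_j|/D_{n-1}$.

Then there is a smooth nondecreasing function $f'$ with

$$f'(x)=x\ \text{ near }0,\qquad f'=\ell_n\gamma_i/D_n\ \text{ on }\ell_nI_i .$$

Its primitive $f$ belongs to $\mathcal G_0$, and zero is its only equilibrium.

Given $\Delta t>0$, there are infinitely many $n$ for which $t:=\Delta t/D_n$ satisfies $|t-1|<\delta$. For such an $n$, take $x=\ell_nu$ with $|u-\frac1{10}|<\delta$. By induction on $i$, stage $i$ is located at $\ell_n(u+t\eta_i)$ and has gradient $\ell_n\gamma_i/D_n$. Now (5.1) gives $x^+=\widehat x^+=x$. □

The failure does not require an unusual controller. Started at one of these points with $\Delta t_0=D$, a standard controller sees a zero error estimate and repeats the same step indefinitely.

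By Lemma 3.2 and Theorem 4.2, each of these pairs agrees to arbitrarily high order with a pair that is gradient stable under EPUS control on all of $\mathcal G_0$. Hence gradient stability cannot be decided from any fixed number of terms in the Taylor expansions of a pair.

### 5.2. The one-sided Lipschitz condition.

**THEOREM 5.2.** *For every explicit pair there is an $f\in C^\infty(\mathbb R^2)$, satisfying the conditions that define $\mathcal G_\mu$ apart from* (1.2), *with the following property. For every integer $j\ge2$, some numerical solution with constant timestep $1/j$ has $E=0$ on every step and tends to infinity.*

*Proof.* Let $c_i:=\sum_la_{il}$, and let $S$ be the set of points $((k+c_i)/j,\;j)$ with integers $j\ge2$, $k\ge0$, and $1\le i\le s$. Bounded sets contain only finitely many points of $S$. We may therefore choose disjoint closed discs centered at the points $z\in S$, with radii $r_z\le1/2$.

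Let $f_0$ be a smooth radial function that equals $\|x\|^2/2$ near zero, equals $\|x\|$ for $\|x\|\ge1$, and has no critical point other than zero. Let $\chi$ be a smooth function on $[0,1]$ that equals one near $0$ and zero near $1$.

Define a diffeomorphism $\Phi$ as follows. Outside the discs it is the identity. Inside the disc at $z$, it rotates the circle $\|x-z\|=r$ through the angle $\alpha_z\chi(r/r_z)$, where $|\alpha_z|\le\pi$. The Jacobians of $\Phi$ and $\Phi^{-1}$ are bounded independently of the radii, and $\|\Phi(x)-x\|\le1$.

It follows that $f:=f_0\circ\Phi$ tends to infinity, has a single equilibrium, which is hyperbolic, and has a gradient bounded away from zero at infinity. Since $\|\nabla f_0(z)\|=1$, we can choose each $\alpha_z$ so that $\nabla f(z)=(-1,0)$.

With timestep $1/j$, every stage of the step from $(k/j,\,j)$ lies in $S$. All stage gradients are therefore equal, so $E=0$ and the next point is $((k+1)/j,\,j)$. □

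If only the row $j=2$ is used, the radii can be taken equal. Then $\nabla^2f$ is bounded, so $f\in\mathcal G_\mu$ for some $\mu$. This shows that every explicit pair also needs some restriction on $\mu D$.

Two questions remain open. We have not characterized the gradient stable pairs, and we do not know whether a stable pair of order five or more can compete in cost with the classical ones.

## Appendix A. Trapping lemma.

Arguments of the following kind appear in [21]. We give a version in which the dependence of the constants is clear.

**LEMMA A.1.** *Let $f\in\mathcal G_\mu$, let $U$ be continuous with $U(x)\to\infty$ as $\|x\|\to\infty$, and let $c,K,D>0$. Suppose that*

$$|U(x)-f(x^\star)|\le K\|x-x^\star\|^2\quad\text{for }x^\star\in\mathcal E,\ \|x-x^\star\|\le1. \tag{A.1}$$

*Then there are $\tau_0,C>0$, depending only on $f$, $c$, $K$, and $D$, with the following property. Let $0<\tau\le\tau_0$ and $0<\Delta t_k\le D$, and suppose that, with $\rho_k:=\rho(x_k)$,*

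$$U(x_{k+1})\le U(x_k)-c\,\Delta t_k\rho_k^2+K\Delta t_k\tau^2\quad\text{for all }k, \tag{A.2}$$

$$\|x_{k+1}-x_k\|\le K\Delta t_k(\rho_k+\tau)\quad\text{whenever }\rho_k<1. \tag{A.3}$$

*Then $\{x_k\}$ is bounded, and* (1.3) *holds if $\sum_k\Delta t_k=\infty$.*

*Proof.* Let $r:=\tau\max\{1,\sqrt{2K/c}\}$, and take $\tau_0$ so small that $(1+2KD)r\le1$. Call the index $k$ *near* if $\rho_k\le r$. Put

$$U_k:=U(x_k),\qquad\widetilde U_k:=U_k+\beta\rho_k^2,\qquad\beta:=\frac{c}{8K(1+KD)} .$$

Suppose that $k$ is not near. Then (A.2) gives

$$U_{k+1}\le U_k-\tfrac c2\Delta t_k\rho_k^2. \tag{A.4}$$

Also, $\rho_{k+1}\le(1+2K\Delta t_k)\rho_k$. This follows from (A.3) if $\rho_k<1$, and is trivial otherwise. Hence $\rho_{k+1}^2-\rho_k^2\le4K(1+KD)\Delta t_k\rho_k^2$, and so

$$\widetilde U_{k+1}\le\widetilde U_k. \tag{A.5}$$

Suppose instead that $k$ is near, and let $x_k^\star$ be an equilibrium closest to $x_k$. By (A.3), both $x_k$ and $x_{k+1}$ lie within $(1+2KD)r$ of $x_k^\star$. So (A.1) provides a constant $K_1$ such that

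$$|U_j-f(x_k^\star)|\le K_1\tau^2,\qquad|\widetilde U_j-f(x_k^\star)|\le K_1\tau^2,\qquad j=k,\,k+1. \tag{A.6}$$

By (A.4) and (A.6), $U_k$ is bounded above. Hence $\{x_k\}$ is bounded.

Now let $\sum_k\Delta t_k=\infty$. Since $U$ is bounded below, (A.4) shows that there are infinitely many near indices. Let $l<n$ be consecutive near indices and let $l<k\le n$. From (A.4) and (A.5) we have $U_k\ge U_n$ and $\widetilde U_k\le\widetilde U_{l+1}$. Therefore (A.6) gives

$$0\le\beta\rho_k^2=\widetilde U_k-U_k\le f(x_l^\star)-f(x_n^\star)+2K_1\tau^2. \tag{A.7}$$

Reduce $\tau_0$ so that $2K_1\tau_0^2$ is smaller than every gap between distinct values of $f$ on $\mathcal E$. Then (A.7) forces $f(x_n^\star)\le f(x_l^\star)$. Since $\mathcal E$ is finite, these values are eventually constant. Hence (A.7) gives $\rho_k\le C\tau$ for all large $k$, with $C:=\sqrt{2K_1/\beta}$.

Finally, reduce $\tau_0$ so that $C\tau_0<1$ and $(2C+KD(C+1))\tau_0$ is smaller than the distance between any two equilibria. By (A.3), the equilibrium closest to $x_k$ is then the same for all large $k$. This proves (1.3). □
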